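# When Trained Weights Determine the Test Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral statistics of weight matrices correlate with the quality of trained networks, but it is disputed whether test loss can be recovered from weights at all. We answer this question for one-pass stochastic gradient descent (SGD) with weight decay. Consider a classifier that ends in a normalization layer with a trainable gain, followed by a linear layer. Once training settles with a nonsingular gain, the mean eigenvalue of the last layer, measured relative to the gain, is $1+T\widehat R$. Here $T$ is an explicit function of the hyperparameters, and $\widehat R$ is the test Brier score up to a relative error bounded by a statistic of the weights. This holds almost surely along a single run, for every data distribution and an arbitrary backbone. If the gain is replaced by a dense layer, the whole spectrum approximates that of an error-weighted feature covariance. We also prove a converse for general nondegenerate networks: a late checkpoint reveals its limit point, one number for each rescaling symmetry, and nothing more. In particular, every spectral shape arises from both easy and hard tasks whose last layers are nearly indistinguishable in total variation.

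## 1 Introduction

The quality of a network is normally measured on held-out data. For a released model, data from the training distribution may be unavailable. The theory of heavy-tailed self-regularization proposes to judge the model from the singular values of its weights instead (Martin & Mahoney, 2021). The resulting metrics correlate with accuracy in vision and language (Martin et al., 2021; Yang et al., 2023).

Wilson et al. (2026) recently gave this program a statistical basis. For interpolating regression, they reduce the Bayes free energy of the learned features to a statistic of the last layer. For $W\in\mathbb R^{m\times d}$ with $m>d$, and prior precision $\lambda_0$, it reads

$$\mathcal F^{\lambda_0}(W)=\frac{\lambda_0}{2d}\operatorname{Tr}(W^\top W)-\frac1{2d}\log\det(W^\top W)+\frac12\log\frac{2\pi}{\lambda_0}.\tag{BFE-W}$$

Under the spectral model of Hodgkinson et al. (2025), with no spectral gap, they show that it is minimized when the *normalized heaviness*, $\lambda_0$ times the mean eigenvalue, equals one. The link to test error, however, remains an observed correlation. In their training experiments, $\lambda_0$ is itself chosen using the test error. Meanwhile, Mason-Williams et al. (2026) argue that existing data-free metrics fail, since reparametrizations can change them while preserving the predictor.

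A basic question lies under this debate: **is the test loss determined by the trained weights, and if so, by which part of them?** We study it for one-pass SGD, and find that the answer depends on the normalization gain, which spectral analyses usually discard. Write $A$ for the gain and $\widetilde W=WA^{-\top}$.

> **Theorem (informal).** Train the last layer and its gain with step size $\eta$, momentum $\mu$, batch size $B$ and weight decay $\lambda$. For any data and any backbone, once training settles,
> $$\frac1d\operatorname{Tr}(\widetilde W^\top\widetilde W)-1\;\approx\;\frac{\eta}{2\lambda B(1-\mu)}\times\text{test Brier score}.$$
> Up to a vanishing term, the relative error is at most $4\max_{k,j}\widetilde W_{kj}^2$.

The gain thus supplies the missing precision, and heaviness in excess of one measures the test loss. Our second main result shows that this kind of measurement is the only one available.

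> **Theorem (informal).** Under a nondegeneracy condition, a late checkpoint of any smooth network reveals only its limit point and one test-set average for each rescaling symmetry. For the head above, no statistic of $W$ alone, and no statistic of the predictor alone, can separate all easy tasks from all hard ones.

**Contributions.**

1. We give an estimator of test loss that uses one checkpoint and no data (Theorem 2). To our knowledge, it is the first such estimator for deep networks with a distribution-free guarantee.
2. We prove finite-time guarantees for both kinds of term in (BFE-W). A trace measures recent test loss, and a log-determinant measures accumulated test loss (Theorems 3 and 4).
3. For a dense projection head, we derive the whole normalized spectrum from the training dynamics (Corollary 1).
4. We characterize the information in a checkpoint, and show that spectral shape alone does not determine quality (Theorems 5 and 6).

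Section 2 gives background. Section 3 constructs the estimators, and Section 4 treats spectral shape and the converse. Section 5 concludes. All proofs are in the appendices.

## 2 Related work & background

**Spectra and test error.** Defilippis et al. (2025) relate spectra to excess risk for diagonal and quadratic networks with Gaussian inputs. Their decomposition involves the unknown teacher's spectrum and uses a heuristic extension of state evolution. Unterthiner et al. (2020) predict accuracy from weights by fitting a regression to many trained networks. Our estimator needs neither a teacher model nor a fitted predictor.

**Symmetry and SGD noise.** Gradient flow conserves the imbalance between adjacent layers (Du et al., 2018). Weight decay and gradient noise break such laws in a predictable way (van Laarhoven, 2017; Yaida, 2019; Kunin et al., 2021; Ziyin et al., 2024). The closest work is Ziyin et al. (2025), whose master balance theorem equates weight imbalance with gradient imbalance at local minima of a modified loss. The balance relation in our Theorem 1 comes from this literature. We prove that it holds almost surely for individual discrete iterates, with momentum and with no stationary distribution assumed. Its use as a test-loss estimator, the error certificate, and the converse are the new contributions.

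**Determinants and accumulated loss.** Multiplicative decay of the imbalance is known in scalar factorization (Wang et al., 2022). Pesme et al. (2021) link the implicit bias of diagonal linear networks to the integrated loss. Varre et al. (2024) show that label noise contracts a Gram determinant of two-layer linear networks. Theorem 4 combines this algebra with progressive validation (Blum et al., 1999).

**Limits of evaluation.** Dinh et al. (2017) and Mason-Williams et al. (2026) defeat particular metrics by altering the weights. Gastpar et al. (2024) rule out uniformly tight generalization bounds in overparameterized settings. Our converse concerns unaltered SGD outputs, holds as the sample size grows, and applies to every measurable statistic.

**Training framework.** Examples $(x,y)$ are drawn from $P$, and $\ell(\theta;x,y)\ge0$ is the loss. Split the parameters as $\theta=(z,\theta')$. At step $t$, let $G_t$ be the average of $\nabla_z\ell(\theta_t)$ over $B$ fresh independent examples, and set

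$$v_t=\mu v_{t-1}+G_t+\lambda z_t,\qquad z_{t+1}=z_t-\eta_tv_t,\qquad v_{-1}=0,\tag{SGD}$$

with $\lambda>0$ and $0\le\mu<1$. The remaining parameters $\theta'$ may follow any rule that does not use future batches. Except in Section 3.3, $\eta_t=\eta_0(t+1)^{-a}$ with $1/2<a<1$. The population objective and the *temperature* are

$$J(\theta)=\mathbb E\,\ell(\theta;x,y)+\frac\lambda2\|\theta\|^2,\qquad T_t=\frac{\eta_t}{2\lambda B(1-\mu)}.$$

## 3 Test loss from trained weights

We first show that each rescaling symmetry stores a test-set average in the weights. We then show that, for a normalized head, this average is close to the test loss.

**Notation.** Inside a function of $\theta_t$, the symbol $\mathbb E$ averages over a fresh test example. A *charge* is a symmetric bilinear map $Q$, with values in a Euclidean space, such that $Q(z,\nabla_z\ell(\theta;x,y))=0$ identically. We write $Q(z)=Q(z,z)$. If the loss is invariant under $z\mapsto e^{s\Lambda}z$ with $\Lambda$ symmetric, then $z^\top\Lambda z'$ is a charge. Standard basis vectors are written $\iota_k$.

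### 3.1 Balance along a single run

**Assumption 1.** The loss and $\nabla_z\ell$ are continuous in $\theta$, and are bounded on bounded sets of $\theta$, uniformly in $(x,y)$.

**Definition 1.** A run *settles* if either of the following holds.

- **(S1)** The sequence $\theta_t$ converges.
- **(S2)** The sequence $\theta_t$ is bounded, all parameters follow (SGD), and $\ell$ is $C^2$ in $\theta$, with its first two derivatives bounded on bounded sets uniformly in $(x,y)$.

Case (S1) allows nonsmooth backbones and arbitrary backbone optimizers. Case (S2) requires neither convexity nor convergence.

**Theorem 1.** *Under Assumption 1, let $Q$ be a charge. Almost surely on the event that the run settles,*

$$\frac{Q(z_t)}{T_t}-\mathbb E\,Q\big(\nabla_z\ell(\theta_t;x,y)\big)\longrightarrow0.$$

The proof is in Appendix A. One checkpoint suffices because gradient noise has no first-order effect on a charge.

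### 3.2 Reading the test loss from the last layer

Consider a classifier with $m$ classes, trained with cross-entropy, whose class probabilities are

$$p(x)=\operatorname{softmax}\big(WA\,\phi(x)\big),\qquad \|\phi(x)\|^2=d.$$

The backbone $\phi=\phi_{\theta'}$ is any map that is continuous in $\theta'$ and ends in a normalization. The head is $z=(W,A)$, with $W\in\mathbb R^{m\times d}$ and $A\in\mathbb R^{d\times d}$ block-diagonal. Assumption 1 then holds. Two choices of blocks matter:

- In the **gain head**, $A=\operatorname{diag}(g)$. This is RMSNorm followed by a linear layer.
- In the **projection head**, $A$ is a single dense block.

Let $\Pi$ extract the block-diagonal part of a $d\times d$ matrix. A subscript $b$ selects the columns or coordinates in block $b$. With residual $e=p(x)-\iota_y$ at parameters $\theta_t$, define

$$R_t=\mathbb E\|e\|^2,\qquad S_t=\mathbb E\big[\|e\|^2\phi\phi^\top\big].$$

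So $R_t$ is the test Brier score, and $S_t$ is the feature covariance weighted by test errors. From the weights and hyperparameters alone, compute

$$\widetilde W_t=W_tA_t^{-\top},\qquad h_t=\frac{\operatorname{Tr}(\widetilde W_t^\top\widetilde W_t)}d,\qquad \widehat R_t=\frac{h_t-1}{T_t},\qquad \varepsilon_t=\max_{b,k,l}\big\|\widetilde W_{t,b}^\top(\iota_k-\iota_l)\big\|^2.$$

**Theorem 2.** *Let $P$ be any distribution. Almost surely on the event that the run settles and $\liminf_t\sigma_{\min}(A_t)>0$,*

$$\Pi(\widetilde W_t^\top\widetilde W_t)=I+T_t\big(\Pi S_t-N_t+o(1)\big),\tag{1}$$

*where $N_t\succeq0$ and $\operatorname{Tr}N_t\le\varepsilon_t\operatorname{Tr}S_t$. In particular,*

$$(1-\varepsilon_t)R_t-o(1)\;\le\;\widehat R_t\;\le\;R_t+o(1).\tag{2}$$

The proof is in Appendix B. By (1), the columns of $\widetilde W_t$ have asymptotically unit norm. For the gain head, $\varepsilon_t\le4\max_{k,j}\widetilde W_{t,kj}^2$. If the entries are at most $\sqrt{2\log(md)/m}$, as is typical of random unit vectors, then $\varepsilon_t\le8\log(md)/m$. This is about $0.3\%$ for $m=50{,}000$ and $d=4096$. Delocalization need not be assumed, because $\varepsilon_t$ can be read from the checkpoint.

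**Remark 1.** The estimate is on an absolute scale, so it compares models across widths and architectures. It also bounds the top-1 error, which is at most $2R_t$: a misclassified example has $\|e\|^2\ge(1-p_y)^2+p_y^2\ge1/2$.

### 3.3 Finite-time guarantees

In this subsection $B=1$ and $\mu=0$, and the run need not settle. The first result allows any temperature, and its conditions involve only weights.

**Theorem 3.** *Let the step size $\eta$ be constant, with $\rho=1-\eta\lambda\in(0,1)$, and put $T=\eta^2/(1-\rho^2)$. Fix $1\le n\le t$ and $\alpha\in(0,1)$, and set*

$$\bar R=\sum_{s=t-n}^{t-1}(1-\rho^2)\rho^{2(t-1-s)}R_s,\qquad \xi=2\sqrt{\eta\lambda\log(2/\alpha)}.$$

*With probability at least $1-\alpha$, the following holds. If $A_t$ is invertible, and $\|A_t^{-1}A_s-I\|_{\rm op}\le\delta<1$ and $\varepsilon_s\le\varepsilon$ for $t-n\le s<t$, then*

$$\Big|\frac{h_t-1}{T}-\bar R\Big|\le(3\delta+4\varepsilon)(\bar R+\xi)+\xi+4\rho^{2n}\,\frac{h_{t-n}+1}{T}.$$

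With few classes, $\varepsilon_t$ is not small. For two further heads, a log-determinant removes both $\varepsilon$ and $\delta$.

- The **binary gain head** has one logit $f=\sum_jw_jg_j\phi_j$ and residual $e=\operatorname{sigmoid}(f)-y$. Put $\Delta=\prod_j|w_j^2-g_j^2|$ and $k=2d$.
- The **wide head** has logits $WA\phi$, with $A\in\mathbb R^{d'\times d}$ dense and $d'\ge d+m$. Put $\Theta=[A,\,W^\top]$, $\Delta=\det(\Theta^\top\Theta)^{1/2}$ and $k=d+m$.

**Theorem 4.** *For either head, take $\lambda\ge0$ and deterministic step sizes with $\rho_s=1-\eta_s\lambda>0$. Suppose that $\Delta_0>0$, and that $\tilde\eta_s=\eta_s/\rho_s$ satisfies $2d\tilde\eta_s^2\le\zeta<1$. With all sums over $s<t$, define*

$$\widehat R^{\det}=\frac{\log\Delta_0-\log\Delta_t+k\sum\log\rho_s}{d\sum\tilde\eta_s^2},\qquad \omega_s=\frac{\tilde\eta_s^2}{\sum\tilde\eta_s^2},\qquad \xi=\sqrt{2\log(2/\alpha)\textstyle\sum\omega_s^2}.$$

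*For every distribution and every backbone, with probability at least $1-\alpha$,*

$$\sum\omega_sR_s-\xi\;\le\;\widehat R^{\det}\;\le\;\frac{\sum\omega_sR_s+\xi}{1-\zeta}.$$

Here $\Delta_0=1$ if $(w,g)=(0,\mathbf 1)$ initially, or if $\Theta_0$ has orthonormal columns. For constant steps, $\xi$ is the Hoeffding error of a test set as large as the training set. Both proofs are in Appendix B.

## 4 Heavy tails and test loss

We now turn from the mean of the spectrum to its shape, and then ask what else the weights can reveal.

### 4.1 The normalized last-layer spectrum

For the projection head, $\Pi$ is the identity, so (1) describes every eigenvalue. Write $\operatorname{eig}_i$ for the $i$-th largest.

**Corollary 1.** *For the projection head, under the conditions of Theorem 2:*

**a.** $\displaystyle\sum_{i=1}^d\Big|\frac{\operatorname{eig}_i(\widetilde W_t^\top\widetilde W_t)-1}{T_t}-\operatorname{eig}_i(S_t)\Big|\le\varepsilon_t\operatorname{Tr}S_t+o(1).$

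**b.** $\displaystyle\frac{\log\det(W_t^\top W_t)-\log\det(A_t^\top A_t)}{d\,T_t}=\widehat R_t+o(1).$

**c.** $\displaystyle\mathcal F^{1}(\widetilde W_t)-\frac{1+\log2\pi}2=\frac{T_t^2}{4d}\big(\|S_t-N_t\|_F^2+o(1)\big)\ge\frac{T_t^2}{4}\big(\widehat R_t^2-o(1)\big).$

Suppose that $\varepsilon_t$ is small. By part (a), the spectrum is a shifted and rescaled copy of the spectrum of $S_t$. Its tail is heavy when the features of poorly predicted examples have a heavy-tailed covariance. Part (b) recovers the test loss from the singular values of two layers. Part (c) turns (BFE-W) into an upper bound on test loss, with the precision fixed in advance.

### 4.2 What a checkpoint cannot reveal

Now let the network be arbitrary. All parameters $z=\theta\in\mathbb R^D$ follow (SGD) with $\mu=0$, from a fixed $\theta_0$.

**Assumption 2.** Inputs lie on a sphere $\mathbb S$ of dimension at least one, labels lie in a finite set, and $\ell$ is $C^\infty$ in $(\theta,x)$. There are a charge $Q$ with values in $\mathbb R^K$, $K\ge0$, and a point $\theta_*$ such that $Q(\theta_*,\cdot)$ is onto. Let $\mathcal T$ be its kernel and $\pi$ the orthogonal projection onto $\mathcal T$. No nontrivial linear combination of the $D$ coordinates of

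$$H(x,y)=\big(\pi\nabla\ell(\theta_*;x,y),\;Q(\nabla\ell(\theta_*;x,y))\big)\in\mathcal T\times\mathbb R^K$$

is a function of $y$ alone.

Informally, $Q$ accounts for every linear constraint on the gradients, and its $K$ measurements are not redundant.

**Definition 2.** A distribution $P$ is *admissible* if it has full support, the gradient flow of its objective $J$ from $\theta_0$ converges to $\theta_*$, and $\nabla^2J(\theta_*)\succ0$. We put $\psi(P)=\mathbb E\,Q(\nabla\ell(\theta_*;x,y))$. A *$\delta$-perturbation* of $P$ keeps the labels and moves each input by at most $\delta$.

Exact real weights can identify one of two fixed distributions through their low-order digits. We therefore draw an arbitrarily small perturbation at random, once, before training. Total variation distances below refer to laws over both this draw and the training data.

**Theorem 5.** *Under Assumption 2, let $P_0,P_1$ be admissible and let $\delta\in(0,1)$. Fix finitely many smooth maps $\Phi:\mathbb R^D\to\mathbb R^{D-K}$ whose differentials at $\theta_*$ are invertible on $\mathcal T$. There are random $\delta$-perturbations of $P_0$ and $P_1$ such that, for all small $\eta_0$, the corresponding runs $\theta_t^0,\theta_t^1$ satisfy the following.*

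**a.** *With probability at least $1-\delta$, a given run converges to a point within $\delta$ of $\theta_*$.*

**b.** *For each $\Phi$, $\ \limsup_t d_{\rm TV}\big(\Phi(\theta_t^0),\Phi(\theta_t^1)\big)\le\delta$.*

**c.** *If $\psi(P_0)=\psi(P_1)$, then $\limsup_t d_{\rm TV}(\theta_t^0,\theta_t^1)\le\delta$.*

Theorems 1 and 5 together characterize what can be estimated. A checkpoint determines $\theta_*$ and $\psi$. Any continuous measure of quality that can be estimated for all distributions must, on admissible distributions, be a function of these two. When $K=0$, the weights reveal only the limit point.

The proof, in Appendix C, runs SGD for all perturbations at once, as a single recursion in a Sobolev space.

### 4.3 Spectral shape alone

We verify all hypotheses of Theorem 5 for the gain head with fixed features. Take $\phi(x)=x$ on the sphere of radius $\sqrt d$, set $\mu=0$, and initialize at $W=0$, $g=\mathbf 1$.

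**Theorem 6.** *Let $m>d\ge2$, let $s_1,\dots,s_d>0$ be arbitrary, and let $\delta\in(0,1)$. There is $c>0$ such that the following hold for all small $\lambda$ and, given $\lambda$, all small $\eta_0$.*

**a.** *There are two random distributions such that, for each of them, with probability at least $1-\delta$, training converges to a point where:*

- *the singular values of $W$ are within $\delta$ of $cs_1,\dots,cs_d$;*
- *the gain is nonsingular and $\varepsilon\le8/m+\delta$;*
- *$R\le\delta$ for the first distribution, and $R\ge1-1/d-\delta$ for the second.*

*Nevertheless, $\limsup_t d_{\rm TV}(W_t^0,W_t^1)\le\delta$. The same bound holds for the products $W_t\operatorname{diag}(g_t)$.*

**b.** *No measurable functions $f_t$ satisfy $f_t(W_t,g_t)-R_t\to0$ in probability for every $P$.*

The proof is in Appendix D. Part (a) covers every statistic of $W$, including tail exponents and (BFE-W) with any fixed precision. For large $m$, Theorem 2 separates the same two tasks by using the gain. Part (b) shows that some slack in (2) is unavoidable.

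**Remark 2.** A metric that is invariant under all function-preserving reparametrizations depends only on the predictor. By part (a), it cannot estimate the test loss for all distributions. So the invariance requested by Mason-Williams et al. (2026) is incompatible with distribution-free evaluation from weights. Their objection does apply to altered checkpoints: rescaling the weights after training destroys the information that we use.

## 5 Conclusion & discussion

One-pass SGD stores test-set averages in the imbalance between layers. For a normalized classifier with many classes, one such average gives the test Brier score, with an error certificate computed from the weights. Under a nondegeneracy condition, these averages and the limit point exhaust the information in a checkpoint. The normalized heaviness and the log-determinant studied by Wilson et al. (2026) therefore have precise meanings in terms of test loss, once the last layer is analyzed together with the layer before it. Correlations based on the last layer alone must rely on properties of the particular tasks.

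**Limitations & future work.** The head must be trained by SGD on fresh independent examples, with equal weight decay on both factors. Our results do not cover AdamW on the head or repeated epochs, so they do not explain the particular correlations measured by Wilson et al. (2026). We estimate the Brier score, not the cross-entropy. Theorem 2 is asymptotic, requires a nonsingular gain, and needs weights stored to a precision finer than $T_t$. We verify Assumption 2 only for the gain head with fixed features, and we report no experiments. The most useful next step would be to determine what survives under adaptive optimizers.

# Appendices

## A Derivation of the balance law

We work in separable Hilbert spaces, because Appendix C needs this generality. Let $\mathbb E_t$ denote expectation given everything before batch $t$. The step sizes satisfy

$$\sum\eta_t=\infty,\qquad\sum\eta_t^2<\infty,\qquad\eta_{t+1}/\eta_t=1-o(\eta_t).$$

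### A.1 Moving averages

Put $\gamma_t=2\lambda\eta_t/(1-\mu)$, and fix $t_0$ with $\gamma_{t_0}<1$. For a sequence $u$, define

$$\mathcal M[u]_{t_0}=0,\qquad\mathcal M[u]_{t+1}=(1-\gamma_t)\mathcal M[u]_t+\gamma_tu_t.$$

Call $u$ *slowly varying* if, for every $M$,

$$\max\{\|u_s-u_t\|:\ s\le t,\ \eta_s+\dots+\eta_{t-1}\le M\}\to0.$$

**Lemma 1.**

1. *If $u$ is bounded and slowly varying, then $\mathcal M[u]_t-u_t\to0$.*
2. *If $\sum\eta_tu_t$ converges, then $\mathcal M[u]_t\to0$.*
3. *The series $\sum\eta_tu_t$ converges if the $u_t$ are increments of a bounded sequence. If the $u_t$ are martingale differences with $\|u_t\|\le\Gamma_t$, where $\Gamma_t$ is known before batch $t$, it converges almost surely on $\{\sup_t\Gamma_t<\infty\}$.*

*Proof.* (1) The average $\mathcal M[u]_t$ has nonnegative weights of total at most one. The indices $s_0\le s<t$ carry weight $1-\prod_{s_0\le s<t}(1-\gamma_s)\ge1-\exp(-\sum_{s_0\le s<t}\gamma_s)$. Take $s_0$ at the start of the window of length $M$, let $t\to\infty$, and then let $M\to\infty$.

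(2) With $C_t=\prod_{s=t_0}^t(1-\gamma_s)^{-1}\uparrow\infty$, we have $\mathcal M[u]_{t+1}=C_t^{-1}\sum_{s=t_0}^tC_s\gamma_su_s$. Apply Kronecker's lemma.

(3) The first claim is Dirichlet's test. For the second, $\sum\eta_tu_t\mathbf 1\{\Gamma_t\le M\}$ is an $L^2$-bounded martingale for each integer $M$. ∎

### A.2 The charge recursion

**Lemma 2.** *Let $Q:\mathcal H\times\mathcal H\to\mathcal K$ be bounded, symmetric and bilinear, and let $z_t\in\mathcal H$ follow (SGD). Suppose that $G_t$ averages conditionally i.i.d. vectors $G_{t,1},\dots,G_{t,B}$, with $Q(z_t,G_{t,i})=0$ and $\|G_{t,i}\|\le\Gamma_t$, where $\Gamma_t$ is known before batch $t$. Put $F_t=G_t+\lambda z_t$ and $\Psi_t=\mathbb E_tQ(G_{t,1})$.*

*Then $Q(z_t)/T_t-\Psi_t\to0$ almost surely on the event that $z_t$ and $\Gamma_t$ are bounded, $\mathbb E_tF_t\to0$, and $\Psi_t$ is slowly varying.*

*Proof.* Work on this event, where $v_t$ is also bounded. Put $q_t=Q(z_t)$ and $c_t=Q(z_t,v_{t-1})$. Since $Q(z_t,v_t)=\mu c_t+\lambda q_t$,

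$$q_{t+1}=q_t-2\eta_t(\mu c_t+\lambda q_t)+\eta_t^2Q(v_t),\qquad c_{t+1}=\mu c_t+\lambda q_t-\eta_tQ(v_t).\tag{3}$$

With $\kappa=2\mu/(1-\mu)$, these combine to give

$$q_{t+1}-\kappa\eta_tc_{t+1}=q_t-\kappa\eta_tc_t-\gamma_tq_t+\frac{1+\mu}{1-\mu}\eta_t^2Q(v_t).$$

Set $Y_t=q_t/\eta_t-\kappa c_t$. Since $\eta_t-\eta_{t+1}=o(\eta_t^2)$,

$$\frac{\eta_{t+1}}{\eta_t}Y_{t+1}=(1-\gamma_t)Y_t+\gamma_t\Big[\frac{1+\mu}{2\lambda}Q(v_t)-\kappa c_t+o(1)\Big].$$

The bracket is bounded, so eventually $\|Y_{t+1}\|\le(1-\gamma_t/2)\|Y_t\|+C\gamma_t$. Hence $Y_t$ is bounded and $q_t=O(\eta_t)$. The second equation in (3) then gives $c_t\to0$. We may now absorb both $\kappa c_t$ and the factor $\eta_{t+1}/\eta_t$ into the $o(1)$ term. By Lemma 1(1),

$$\frac{q_t}{\eta_t}=\frac{1+\mu}{2\lambda}\,\mathcal M[Q(v)]_t+o(1).\tag{4}$$

Next, expand $v_t=\mu v_{t-1}+F_t$ to obtain

$$(1-\mu^2)Q(v_t)=\mu^2\big(Q(v_{t-1})-Q(v_t)\big)+2\mu Q(v_{t-1},F_t)+Q(F_t).$$

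By Lemma 1(2–3), the first term has vanishing moving average, and the other two may be replaced by their conditional means. The second has conditional mean $o(1)$. For the third,

$$\mathbb E_tQ(F_t)=Q(\mathbb E_tF_t)+\frac{\Psi_t-Q(\mathbb E_tG_t)}B=\frac{\Psi_t}B+o(1),$$

because $Q(\mathbb E_tG_t)=Q(\mathbb E_tF_t)-\lambda^2q_t\to0$. Lemma 1(1) gives $\mathcal M[Q(v)]_t=\Psi_t/(B(1-\mu^2))+o(1)$. Substituting into (4) completes the proof. ∎

### A.3 Proof of Theorem 1

We check the hypotheses of Lemma 2. In both cases $\theta_t$ is bounded, so the gradients and $v_t$ are bounded. The sequence $X_t=z_t-\frac\mu{1-\mu}\eta_tv_{t-1}$ satisfies

$$X_t-z_t=O(\eta_t),\qquad X_{t+1}-X_t=-\frac{\eta_t}{1-\mu}F_t+o(\eta_t^2).\tag{5}$$

**Case (S1).** By dominated convergence, $\Psi_t$ and $\mathbb E_tF_t$ converge. Since $X_t$ converges, (5) and Lemma 1(3) show that $\sum\eta_t\mathbb E_tF_t$ converges. The limit of $\mathbb E_tF_t$ is therefore zero.

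**Case (S2).** Apply (5) to the full parameter vector, for which $\mathbb E_tF_t=\nabla J(\theta_t)$. Taylor's theorem gives

$$J(X_{t+1})=J(X_t)-\frac{\eta_t}{1-\mu}\langle\nabla J(\theta_t),F_t\rangle+O(\eta_t^2).$$

Put $a_t=\|\nabla J(\theta_t)\|$. Summing, and using $J\ge0$ and Lemma 1(3), gives $\sum\eta_ta_t^2<\infty$. Since $|a_{t+1}-a_t|=O(\eta_t)$, the increments $|a_{t+1}^3-a_t^3|=O(\eta_ta_t^2+\eta_t^3)$ are summable. So $a_t$ converges, and its limit must be zero.

Now sum (5) over a window of length $M$. The drift tends to zero, and the other terms are tails of convergent series. Thus $\theta_t$ is slowly varying. So is $\Psi_t$, which is a uniformly continuous function of $\theta_t$ on bounded sets. ∎

## B Proofs for the test-loss estimators

### B.1 Proof of Theorem 2

Let $Q$ be the polarization of $Q(W,A)=\Pi(W^\top W)-AA^\top$. The gradients are

$$\nabla_W\ell=e\phi^\top A^\top,\qquad\nabla_A\ell=\Pi(W^\top e\phi^\top).$$

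Thus $Q(z,\nabla_z\ell)$ is the symmetric part of $\Pi(W^\top e\phi^\top A^\top)-\Pi(W^\top e\phi^\top)A^\top$. This vanishes because $A$ is block-diagonal, so $Q$ is a charge. Moreover,

$$A^{-1}Q(z)A^{-\top}=\Pi(\widetilde W^\top\widetilde W)-I,$$

and block $b$ of $A^{-1}Q(\nabla_z\ell)A^{-\top}$ equals

$$\|e\|^2\phi_b\phi_b^\top-\|\phi_b\|^2\,\widetilde W_b^\top ee^\top\widetilde W_b.\tag{6}$$

Since $A_t^{-1}$ is eventually bounded, Theorem 1 gives (1), where $N_t$ has blocks $\mathbb E[\|\phi_b\|^2\widetilde W_b^\top ee^\top\widetilde W_b]\succeq0$.

To bound its trace, write $e=\sum_{k\ne y}p_k(\iota_k-\iota_y)$. Then

$$\|\widetilde W_b^\top e\|\le(1-p_y)\sqrt{\varepsilon_t}\le\|e\|\sqrt{\varepsilon_t}.\tag{7}$$

As $\sum_b\|\phi_b\|^2=d$, we get $\operatorname{Tr}N_t\le\varepsilon_t\,dR_t=\varepsilon_t\operatorname{Tr}S_t$. Taking traces in (1) gives (2). ∎

### B.2 Proof of Corollary 1

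Since $N_t\succeq0$, Weyl's inequality gives $\operatorname{eig}_i(S_t-N_t)\le\operatorname{eig}_i(S_t)$. These differences sum to $\operatorname{Tr}N_t$, which proves (a).

By (1), the eigenvalues of $\widetilde W_t^\top\widetilde W_t$ are $1+T_tu_i$, where the $u_i$ are bounded and have mean $\widehat R_t$. The numerator in (b) is $\sum_i\log(1+T_tu_i)$, and a first-order expansion proves (b). The left side of (c) is $\frac1{2d}\sum_i[T_tu_i-\log(1+T_tu_i)]$. A second-order expansion and the Cauchy–Schwarz inequality prove (c). ∎

### B.3 Proof of Theorem 3

Let $e_s$ be the residual on example $s$, and $\nabla_z\ell_s$ its gradient. The example is fresh, so $\|e_s\|^2\in[0,2]$ has conditional mean $R_s$. For deterministic weights $\omega_s$, the Azuma–Hoeffding inequality gives, with probability at least $1-\alpha$,

$$\Big|\sum\omega_s\big(\|e_s\|^2-R_s\big)\Big|\le\sqrt{2\log(2/\alpha)\textstyle\sum\omega_s^2}.\tag{8}$$

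Take $\omega_s=(1-\rho^2)\rho^{2(t-1-s)}$. Then $\sum\omega_s^2\le(1-\rho^2)/(1+\rho^2)\le2\eta\lambda$, so the right side of (8) is at most $\xi$.

The charge obeys $Q(z_{s+1})=\rho^2Q(z_s)+\eta^2Q(\nabla_z\ell_s)$ exactly. Hence

$$Q(z_t)=\rho^{2n}Q(z_{t-n})+T\sum_{s=t-n}^{t-1}\omega_sQ(\nabla_z\ell_s).$$

Apply $d^{-1}\operatorname{Tr}(A_t^{-1}\,\cdot\,A_t^{-\top})$. The left side becomes $h_t-1$. The first term on the right has absolute value at most $4\rho^{2n}(h_{t-n}+1)$. By (6) and (7), the image of $Q(\nabla_z\ell_s)$ differs from $\|e_s\|^2$ by at most

$$\big(2\delta+\delta^2+(1+\delta)^2\varepsilon\big)\|e_s\|^2\le(3\delta+4\varepsilon)\|e_s\|^2.$$

Divide by $T$ and use (8). ∎

### B.4 Proof of Theorem 4

For the binary head, one step sends $(w_j,g_j)$ to $(\rho w_j-\eta e\phi_jg_j,\ \rho g_j-\eta e\phi_jw_j)$. This multiplies $w_j^2-g_j^2$ by $\rho^2-\eta^2e^2\phi_j^2$, so

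$$\Delta_{s+1}=\Delta_s\,\rho_s^{k}\prod_j\big(1-\tilde\eta_s^2e_s^2\phi_j^2\big).$$

For the wide head, one step is

$$\Theta_{s+1}=\Theta_s\left(\rho_sI-\eta_s\begin{pmatrix}0&\phi e_s^\top\\e_s\phi^\top&0\end{pmatrix}\right).$$

The block matrix has eigenvalues $\pm\sqrt d\,\|e_s\|$, and its other eigenvalues are zero. So

$$\Delta_{s+1}=\Delta_s\,\rho_s^k\big(1-d\tilde\eta_s^2\|e_s\|^2\big).$$

In both cases, take logarithms and use $u\le-\log(1-u)\le u/(1-\zeta)$ for $0\le u\le\zeta$. This gives

$$\sum\omega_s\|e_s\|^2\le\widehat R^{\det}\le(1-\zeta)^{-1}\sum\omega_s\|e_s\|^2.$$

Now apply (8). ∎

## C Proof of Theorem 5

We construct perturbations that move the limit point and $\psi$ freely. We then show that SGD converges smoothly in the perturbation parameter. Sections C.1 and C.2 are carried out for each $P\in\{P_0,P_1\}$.

### C.1 A family of perturbations

Since $\nabla J(\theta_*)=0$, the charge identity gives $\lambda Q(\theta_*)=Q(\theta_*,\nabla J(\theta_*))=0$. By Assumption 2,

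$$\chi(\theta)=\big(\pi(\theta-\theta_*),\,Q(\theta)\big)$$

is a smooth chart near $\theta_*$. For small $s\in\mathcal T$, put $\vartheta(s)=\chi^{-1}(s,0)$.

For $\beta\in\mathcal T\times\mathbb R^K$, let $x^\beta$ be the radial projection onto $\mathbb S$ of $x+\nabla_{\mathbb S}\langle\beta,H(x,y)\rangle$. Here $\nabla_{\mathbb S}$ is the spherical gradient in $x$. Consider the $D$ equations

$$\pi\,\mathbb E\big[\nabla\ell(\vartheta(s);x^\beta,y)+\lambda\vartheta(s)\big]=0,\qquad\mathbb E\,Q\big(\nabla\ell(\vartheta(s);x^\beta,y)\big)=\psi(P)+s'.\tag{9}$$

They hold at $(s,s',\beta)=0$. Their Jacobian in $\beta$ there is the Gram matrix $\mathbb E\langle\nabla_{\mathbb S}H_i,\nabla_{\mathbb S}H_j\rangle$. Since $P$ has full support and $\mathbb S$ is connected, a null vector would give a combination of the $H_i$ depending only on $y$. So the Jacobian is invertible. The implicit function theorem gives a smooth solution $\beta(s,s')$ with $\beta(0,0)=0$.

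The point $\vartheta(s)$ is critical for the perturbed objective. Indeed, its gradient there is annihilated by $\pi$, by (9). It is also annihilated by $Q(\vartheta(s),\cdot)$, because $Q(\vartheta(s))=0$. For small $s$, these two maps have trivial common kernel.

Let $\mathbb B$ be the unit ball in $\mathcal T\times\mathbb R^K$. Our random perturbation draws $\sigma=(\sigma_1,\sigma_2)$ uniformly from $\mathbb B$ and replaces $x$ by $x^{\beta(r\sigma)}$. For small $r>0$, it is a $\delta$-perturbation. We use the same $r$ for $P_0$ and $P_1$.

### C.2 Convergence in a Sobolev space

Fix an integer $n>D/2+1$, and let $\mathcal H$ be the Sobolev space $W^{n,2}(\mathbb B;\mathbb R^D)$. We use the following standard facts (see Valent, 1988, Chapter II).

- The space $W^{n,2}(\mathbb B)$ is a Banach algebra and embeds continuously in $C^1(\overline{\mathbb B})$.
- For smooth $f$ on $\mathbb R^D\times\overline{\mathbb B}$, the map $\theta\mapsto f(\theta(\cdot),\cdot)$ is $C^1$ on $\mathcal H$. Its derivative is multiplication by $\partial_\theta f(\theta(\cdot),\cdot)$.
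- On each bounded subset of $\mathcal H$, this map and its derivative are bounded by a constant times the $C^{n+1}$ norm of $f$ on a compact set.

Drive the runs for all $\sigma$ with the same unperturbed examples. The functions $\sigma\mapsto\theta_t(\sigma)$ then follow (SGD) in $\mathcal H$, from the constant function $\theta_0$. The stochastic gradients are uniformly bounded on bounded sets, and the mean field is

$$\bar F_r(\theta)(\sigma)=\mathbb E\,\nabla\ell\big(\theta(\sigma);x^{\beta(r\sigma)},y\big)+\lambda\theta(\sigma).$$

It vanishes at $\vartheta_r(\sigma)=\vartheta(r\sigma_1)$. As $r\to0$, we have $\vartheta_r\to\theta_*$ in $\mathcal H$. Also, $\bar F_r\to\bar F_0$ together with first derivatives, uniformly on bounded sets.

**Lemma 3.** *For all small $r$ and $\eta_0$, with probability at least $1-\delta$, $\theta_t\to\vartheta_r$ in $\mathcal H$.*

*Proof.* All norms and inner products are in $\mathcal H$. The derivative of $\bar F_0$ at $\theta_*$ is multiplication by the constant matrix $\nabla^2J(\theta_*)\succ0$. This commutes with differentiation in $\sigma$, so it is coercive on $\mathcal H$. By continuity, there are $c,\varrho>0$ such that, for all small $r$,

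$$\langle\bar F_r(\theta),\theta-\vartheta_r\rangle\ge c\|\theta-\vartheta_r\|^2\qquad\text{whenever }\|\theta-\vartheta_r\|\le\varrho.\tag{10}$$

We first show that the run enters this ball. Let $\bar\theta$ be the gradient flow of $J$ from $\theta_0$, viewed as a path of constant functions. Choose $M$ with $\|\bar\theta(M)-\theta_*\|\le\varrho\sqrt\delta/4$. Let $t_1$ be the first time with $\sum_{s<t_1}\eta_s\ge M$.

Stop the run if it moves distance one from the flow. Until then, the drift is uniformly Lipschitz, and it differs from $\bar F_0$ by an amount that vanishes with $r$. The discretization errors sum to $O(\eta_0^2)$. By Doob's inequality, the maximal accumulated noise is $O(\eta_0)$ in $L^2$. The discrete Grönwall inequality shows that $\theta_{t_1}\to\bar\theta(M)$ in probability as $(r,\eta_0)\to0$. So for small $r$ and $\eta_0$, the quantity $Z_t=\|\theta_t-\vartheta_r\|^2$ satisfies

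$$\mathbb P\big(Z_{t_1}>\varrho^2\delta/4\big)\le\delta/2.$$

From $t_1$ until the run leaves the ball, (10) gives

$$\mathbb E_tZ_{t+1}\le(1-2c\eta_t)Z_t+C\eta_t^2.$$

Hence $Z_t+C\sum_{s\ge t}\eta_s^2$, stopped at the exit time, is a nonnegative supermartingale. Given $Z_{t_1}\le\varrho^2\delta/4$, the maximal inequality bounds the exit probability by $\delta/4+O(\eta_0^2)\le\delta/2$. If there is no exit, then almost surely $Z_t$ converges and $\sum\eta_tZ_t<\infty$. Therefore $Z_t\to0$. ∎

Let $\Omega$ be the event in Lemma 3. It depends on the unperturbed examples and is independent of $\sigma$. For small $r$, Lemma 3 proves part (a).

Acting pointwise, $Q$ is a bounded bilinear map from $\mathcal H\times\mathcal H$ to $W^{n,2}(\mathbb B;\mathbb R^K)$. On $\Omega$, the mean field tends to zero and $\Psi_t$ converges. Lemma 2 and (9) therefore give, almost surely on $\Omega$,

$$\Big(\pi\big(\theta_t(\sigma)-\theta_*\big),\ \frac{Q(\theta_t(\sigma))}{T_t}\Big)\longrightarrow\big(r\sigma_1,\ \psi(P)+r\sigma_2\big)\quad\text{in }C^1(\overline{\mathbb B}).\tag{11}$$

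### C.3 From smooth convergence to total variation

We use an elementary form of a classical fact about image measures.

**Lemma 4.** *Suppose that $\Lambda_t\to\Lambda$ in $C^1(\overline{\mathbb B};\mathbb R^D)$, where $\Lambda$ is a diffeomorphism on a neighborhood of $\overline{\mathbb B}$. For $\sigma$ uniform on $\mathbb B$, $d_{\rm TV}(\Lambda_t(\sigma),\Lambda(\sigma))\to0$.*

*Proof.* Composing with $\Lambda^{-1}$, we may assume that $\Lambda$ is the identity. The ball is convex, so $\Lambda_t$ is injective for large $t$. Its Jacobian tends to one uniformly. Thus $\Lambda_t(\sigma)$ has density at most $(1+o(1))/|\mathbb B|$ and is supported in $(1+o(1))\mathbb B$. The integral of its excess over the uniform density tends to zero. ∎

For part (b), condition on examples in $\Omega$. The maps $\sigma\mapsto(\Phi(\theta_t(\sigma)),\sigma_2)$ converge in $C^1$ to $\sigma\mapsto(\Phi(\vartheta(r\sigma_1)),\sigma_2)$. For small $r$, this limit is a diffeomorphism, and it is the same for $P_0$ and $P_1$. By Lemma 4, the conditional law of $\Phi(\theta_t)$ converges in total variation to a common law $\nu$. Now integrate over the examples and use dominated convergence. Each unconditional law dominates $(1-\delta)\nu$ up to mass $o(1)$. Their distance is therefore at most $\delta+o(1)$.

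For part (c), let $\psi$ be the common value and apply Lemma 4 to (11). For small $r$ and large $t$, all the points $\theta_t(\sigma)$ lie in the domain of $\chi$. So, almost surely on $\Omega$, the conditional law of $\theta_t$ is within $o(1)$ of the law of

$$\chi^{-1}\big(r\sigma_1,\ T_t(\psi+r\sigma_2)\big).$$

This law is the same for both distributions, and we conclude as in part (b). ∎

## D Proof of Theorem 6

Residuals are orthogonal to $\mathbf 1$, so $W$ stays in $\mathcal W=\{W:\mathbf 1^\top W=0\}$. We take $\mathcal W\times\mathbb R^d$ as the parameter space. Write $w_j$ for the columns of $W$, and $V=W\operatorname{diag}(g)$, with columns $v_j$. The charges are $Q_j=\|w_j\|^2-g_j^2$.

Define $U\in\mathcal W$ by

$$U_{kj}=\sqrt{2/m}\,\cos\big(\pi j(k-\tfrac12)/m\big).$$

Its columns $u_j$ are orthonormal, and its first column is strictly decreasing. Set

$$W_*=c\,U\operatorname{diag}(s),\qquad g_*=cs,\qquad V_*=c^2U\operatorname{diag}(s)^2.$$

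Then $W_*$ has singular values $cs_j$, and $V_*$ has distinct rows and rank $d$. At this point $\widetilde W=U$, so $\varepsilon\le8/m$.

The map $Q(\theta_*,\cdot)$ is onto, with kernel $\mathcal T=\{\dot g_j=u_j^\top\dot w_j\text{ for all }j\}$. On $\mathcal T$, we have $\dot v_j=g_{*j}(I+u_ju_j^\top)\dot w_j$. So both $\Phi=W$ and $\Phi=V$ are allowed in Theorem 5.

### D.1 Nondegeneracy

**Lemma 5.** *Let $e=\operatorname{softmax}(V_*x)-\iota_y$, let $M\in\mathcal W$, and let*

$$C(x)=b_0I+\sum_{j=1}^db_jx_j^2(I-u_ju_j^\top).$$

*If $e^\top Mx+e^\top C(x)e$ depends only on $y$ for $x\in\mathbb S$, then $M=0$ and $b_0=\dots=b_d=0$.*

*Proof.* We first show that the functions $\exp((V_*x)_k)$ are linearly independent over polynomials on $\mathbb S$. Restrict a relation to a great circle whose plane separates the rows of $V_*$ under projection. The union of such circles is dense. Parametrizing the circle by $|\zeta|=1$ gives

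$$\sum_kq_k(\zeta)\exp(a_k\zeta+\bar a_k/\zeta)=0,$$

with Laurent polynomials $q_k$ and distinct $a_k\in\mathbb C$. This identity extends analytically to all $\zeta\ne0$. Let $\zeta\to\infty$ along a ray on which the $\operatorname{Re}(a_k\zeta)$ are distinct. If some $q_k$ were nonzero, one term would dominate all others. Hence every $q_k$ vanishes.

Now subtract the assumed identities for labels $y$ and $y'$, and put $u=\iota_y-\iota_{y'}$. We find that

$$-u^\top Mx-2u^\top C(x)p(x)+C_{yy}(x)-C_{y'y'}(x)$$

is constant on $\mathbb S$. So $u^\top C(x)p(x)$ equals a polynomial $q(x)$ there. Clearing the softmax denominator gives

$$\sum_k\big(u^\top C(x)\iota_k-q(x)\big)\exp((V_*x)_k)=0.$$

Thus $u^\top C(x)\iota_k$ does not depend on $k$. It follows that the quadratic form $C(x)$ vanishes on $\mathbf 1^\perp$.

Take $x=\sqrt d\,\iota_j$. Evaluating the form at $u_j$ gives $b_0=0$. Evaluating it at a nonzero vector orthogonal to $u_j$ and $\mathbf 1$, which exists as $m\ge3$, gives $b_j=0$. Finally, $u^\top Mx$ is constant on $\mathbb S$, hence zero, for every $u\perp\mathbf 1$. Since $M\in\mathcal W$, we get $M=0$. ∎

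Linear combinations of the coordinates of $H$ are exactly the expressions in Lemma 5 with $b_0=0$. Assumption 2 follows.

### D.2 Admissibility

**Lemma 6.** *If $P$ has full support and $\mathbb E[ex^\top]=-\lambda U$ at $\theta_*$, then $P$ is admissible.*

*Proof.* Let $L(V)$ be the population cross-entropy. By full support, its Hessian is positive definite on $\mathcal W$. The hypothesis is the optimality condition for the strictly convex function

$$L(V)+\lambda\sum_j\|v_j\|,\tag{12}$$

so $V_*$ is its unique minimizer. For $g>0$,

$$J=L(V)+\lambda\sum_j\|v_j\|+\frac\lambda2\sum_j(\|w_j\|-g_j)^2.$$

Near $\theta_*$, the matrix $V$ and the numbers $\|w_j\|-g_j$ form smooth coordinates. Hence $\theta_*$ is a critical point with $\nabla^2J(\theta_*)\succ0$.

It remains to identify the limit of the gradient flow. With $L_j=\nabla_{v_j}L$, the flow is

$$\dot w_j=-g_jL_j-\lambda w_j,\qquad\dot g_j=-w_j^\top L_j-\lambda g_j.$$

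From our initialization, $g_j^2-\|w_j\|^2=e^{-2\lambda t}$. In particular, $g_j>\|w_j\|$ and $g_j\ge e^{-\lambda t}$. The objective is coercive and real analytic, and a bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). At the limit, $g_j=\|w_j\|$.

If the limiting $g_j$ is positive, criticality gives $L_j=-\lambda v_j/\|v_j\|$. If it is zero, we claim that $\|L_j\|\le\lambda$ at the limit. Otherwise $L_j\to-\gamma n$ for a unit vector $n$ and some $\gamma>\lambda$. The ratio $\xi=n^\top w_j/g_j\in(-1,1)$ then satisfies

$$\dot\xi=\gamma(1-\xi^2)+o(1),\qquad\frac{d}{dt}\log g_j=-\lambda+\gamma\xi+o(1).$$

On each compact subinterval of $(-1,1)$, the derivative $\dot\xi$ is eventually bounded below by a positive constant. So $\xi\to1$ or $\xi\to-1$. The first case gives $g_j\to\infty$, and the second contradicts $g_j\ge e^{-\lambda t}$. This proves the claim.

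The limit therefore satisfies the optimality conditions for (12). So $V=V_*$, and the limit is $\theta_*$. ∎

### D.3 Easy and hard tasks

If $y$ is drawn from $p(x)$, the conditional Brier score is $1-\|p(x)\|^2$. The rows of $V_*/c^2$ are distinct, sum to zero and span $\mathbb R^d$. Their convex hull is therefore a $d$-dimensional polytope.

Choose $x_0\in\mathbb S$ exposing a vertex, and $x_1\in\mathbb S$ exposing a facet. One logit is largest at $x_0$, while at least $d$ logits tie for largest at $x_1$. For large $c$,

$$1-\|p(x_0)\|^2\le\delta/4,\qquad1-\|p(x_1)\|^2\ge1-1/d-\delta/4.$$

Let $\nu_i$ put mass $1-\delta/4$ at $x_i$ and spread the rest uniformly over $\mathbb S$. Put $\Sigma_i=\int xx^\top d\nu_i\succ0$. Define $P_i$ by drawing $x\sim\nu_i$, and then drawing $y$ from

$$p(x)+\lambda U\Sigma_i^{-1}x.$$

For small $\lambda$, this is a strictly positive probability vector for every $x$. It gives $\mathbb E[ex^\top]=-\lambda U$, so $P_i$ is admissible by Lemma 6. At $\theta_*$, the test loss is at most $\delta/2+O(\lambda)$ under $P_0$, and at least $1-1/d-\delta/2-O(\lambda)$ under $P_1$.

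Apply Theorem 5(a–b) with a sufficiently small tolerance. The test loss, the singular values and $\varepsilon$ vary continuously near $\theta_*$ and under small input perturbations. This proves part (a).

For part (b), project $\|e\|^2$ in $L^2(P_0)$ onto the span of the constants, the entries of $ex^\top$, and the functions $Q_j(\nabla\ell(\theta_*))$. Let $f$ be the residual. It is continuous, and it is nonzero by Lemma 5. For small $\tau>0$, the distribution $P_0'=(1+\tau f)P_0$ has full support, and has the same $\mathbb E[ex^\top]$ and the same $\psi$ as $P_0$. It is thus admissible. Its test loss at $\theta_*$ is larger by $\tau\,\mathbb E f^2>0$.

Apply Theorem 5(a,c) to $P_0$ and $P_0'$, with a tolerance $\delta'<1/3$ small enough to keep their limiting test losses on opposite sides of a fixed threshold. An estimator that is consistent for every distribution is also consistent under each random perturbation, by dominated convergence. Thresholding it would give

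$$\liminf_t d_{\rm TV}(\theta_t^0,\theta_t^1)\ge1-2\delta'>\delta',$$

which contradicts Theorem 5(c). ∎
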